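# A short proof of the log log law for Suslin Donsker classes of sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuelbs and Dudley proved that a Donsker class of sets satisfying the $P\in$-Suslin measurability condition obeys the log log law in Strassen's form, and that the square of the associated supremum has exponential moments of all orders. We obtain both assertions from one elementary estimate, proved by cutting the path of partial sums at exit times and counting the short pieces. No symmetrization, martingale or concentration inequality is needed, and the log log law is assumed only for bounded real variables.

## 1. Introduction and preliminaries

Fix a probability space $(X,\mathcal A,P)$ and a nonempty class $\mathcal C\subset\mathcal A$. Let $X_1,X_2,\dots$ be independent with law $P$, defined on a complete probability space $(\Omega,\Pr)$. Write $LLn:=\ln\ln n$ for $n\ge3$ and $LL1:=LL2:=1$. Put $S_0:=0$ and

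$$S_n:=\sum_{i=1}^n(\delta_{X_i}-P),\qquad a_n:=(2nLLn)^{1/2},\qquad I(n,C):=S_n(C)/a_n .$$

Let $d_P(C,D):=P(C\triangle D)$. For a bounded function $g$ on $\mathcal C$ and $\delta>0$, define

$$\|g\|_{\mathcal C}:=\sup_{C\in\mathcal C}|g(C)|,\qquad \|g\|_\delta:=\sup\{|g(C)-g(D)|:\ C,D\in\mathcal C,\ d_P(C,D)<\delta\}.$$

Set $T(\mathcal C):=\sup_n\|I(n,\cdot)\|_{\mathcal C}$ and

$$B_{\mathcal C}:=\Big\{C\mapsto\int_Cf\,dP:\ \int f\,dP=0,\ \int f^2\,dP\le1\Big\}.$$

The class $\mathcal C$ is a *Strassen log log class* for $P$ if, almost surely, the sequence $I(n,\cdot)$ is relatively compact for $\|\cdot\|_{\mathcal C}$ and has $B_{\mathcal C}$ as its set of limit points.

Finkelstein (1971) established this property for finite classes, and for half-lines under a nonatomic law with bounded support. Pisier (1975) derived the compact log log law in separable Banach spaces from the central limit theorem and a second moment. Kuelbs and Dudley (1980) treated classes of sets, where separability fails, under the following measurability condition.

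A measurable space is *Suslin* if its $\sigma$-algebra is the Borel $\sigma$-algebra of a metric that makes it a Borel image of a Polish space. The class $\mathcal C$ is *$P\in$-Suslin* if it carries a $\sigma$-algebra $\mathcal S$, containing the $d_P$-open sets, such that $(X,\mathcal A)$ and $(\mathcal C,\mathcal S)$ are Suslin and $(x,C)\mapsto1_C(x)$ is $\mathcal A\times\mathcal S$ measurable. It is a *Donsker class* if $S_n/n^{1/2}$ converges in law uniformly over $\mathcal C$, in the sense of Dudley (1978).

We quote three standard facts.

**(A)** (Dudley, 1978, Theorem 1.2.) A Donsker class is totally bounded for $d_P$, and for each $\varepsilon>0$ there are $\delta>0$ and $N$ such that
$${\Pr}^*\{\|S_n\|_\delta>\varepsilon n^{1/2}\}<\varepsilon\qquad\text{for all } n\ge N.$$
Here $\Pr^*$ is outer probability. We use the Donsker property only through (A).

**(B)** (Kolmogorov, 1929.) If $Y_i$ are bounded i.i.d. real variables with mean $0$, then $\limsup_n(Y_1+\dots+Y_n)/a_n=(EY_1^2)^{1/2}$ a.s.

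**(C)** (Cohn, 1980, Proposition 8.4.4.) If $Y$ is a measurable space and $Z$ is Polish, the projection on $Y$ of a product measurable subset of $Y\times Z$ is universally measurable.

## 2. Statements of results

Our aim is a simpler proof of the following theorem.

**2.1. Theorem** (Kuelbs and Dudley, 1980). *Let $\mathcal C$ be a $P\in$-Suslin Donsker class. Then $\mathcal C$ is a Strassen log log class for $P$, and $E\exp(\beta T(\mathcal C)^2)<\infty$ for all $\beta>0$.*

Both conclusions will come from the next proposition, which turns a bound in probability into a bound valid at all times.

**2.2. Proposition.** *Let $\mathcal C$ be $P\in$-Suslin, and let $\|\cdot\|$ be $\|\cdot\|_{\mathcal C}$ or one of the seminorms $\|\cdot\|_\delta$. Suppose that for some $\varepsilon>0$ and $N\ge1$,*
$$\Pr\{\|S_n\|>\varepsilon n^{1/2}\}\le 1/24\qquad\text{for all } n\ge N.$$
*Then there are a constant $K$ and a random variable $W\ge0$ with $Ee^W<\infty$ such that, almost surely, for all $n\ge1$,*
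$$\|S_n\|\le6\varepsilon\big(n(LLn+W)\big)^{1/2}+K(LLn+W).$$
*In particular, $\limsup_n\|S_n\|/a_n\le5\varepsilon$ a.s.*

The original proof of Theorem 2.1 symmetrizes, bounds moments of the norm by the Lévy and Hoffmann-Jørgensen inequalities, proves a martingale exponential bound, and then desymmetrizes. A second exponential bound and a second desymmetrization handle $T(\mathcal C)$. Later approaches to the log log law give more general results by deeper methods, such as the invariance principles of Dudley and Philipp (1983) and the Gaussian randomization of Ledoux and Talagrand (1988).

The shortest earlier route we know applies Talagrand's concentration inequality together with Doob's inequality; see Einmahl and Li (2008, Sections 3 and 4), who use the version of Klein and Rio (2005). That route also needs a bound on $E\|S_n\|$, which they obtain from symmetrization and the Hoffmann-Jørgensen inequality. Here all these tools are replaced by Lemma 3.1, whose proof uses only the triangle inequality, independence and a union bound. We never estimate $E\|S_n\|$.

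The individual devices have precedents.

- Lemma 3.1 begins with Ottaviani's first-passage argument.
- Successive exit times underlie the inequality of Hoffmann-Jørgensen (1974) and its refinements by Klass and Nowicki (2000) and Hitczenko and Montgomery-Smith (2001, Theorem 3.1). There, $k$ exits at scale $n^{1/2}$ account for a distance of order $kn^{1/2}$. We allow each piece only the time $n/k$, which reduces the distance to $(kn)^{1/2}$.
- Getting Gaussian-type tails from the rarity of quick exits is familiar for diffusions and random walks; see Barlow and Bass (1989) and the discussion in Brieussel, Tessera and Zheng (2026). Blocks of a similar length occur in moderate deviation arguments, as in de Acosta and Kuelbs (1983).
- Our identification of the limit set is Finkelstein's argument, including the extra independent coordinate, carried out directly in Hilbert space; compare Kuelbs (1976).

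What we contribute is the proof of Theorem 2.1 that these devices give when combined.

## 3. Proof that $P\in$-Suslin Donsker classes are Strassen log log classes

The idea is as follows. In time $m=n/k$ the walk $S_j$ is unlikely to move much farther than $\varepsilon m^{1/2}$. To travel a large multiple of $k\varepsilon m^{1/2}=\varepsilon(nk)^{1/2}$ by time $n$, it must make $k$ such unlikely moves, and this has probability at most $3^{-k}$. Taking $k$ near $LLn$ gives Proposition 2.2. We apply it to $\|\cdot\|_\delta$ for compactness, and to $\|\cdot\|_{\mathcal C}$ for integrability.

We first dispose of measurability. Let $\varphi$ be a Borel map of a Polish space $Z$ onto $\mathcal C$. Then $1_{\varphi(z)}(x)$ is jointly measurable, so $P(\varphi(z))$ and $d_P(\varphi(z),\varphi(z'))$ are Borel by Fubini's theorem. Thus $\{\|S_n\|_{\mathcal C}>t\}$ and $\{\|S_n\|_\delta>t\}$, viewed as subsets of $X^n$, are projections of measurable subsets of $X^n\times Z$ and $X^n\times Z^2$. By (C), each of these seminorms of $S_n$ agrees $P^n$-a.e. with an $\mathcal A^n$ measurable function.

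Let $\|\cdot\|$ be one of these seminorms. Outside a single null set, every $\|S_j-S_i\|$ with $i<j$ is therefore a measurable function of $(X_{i+1},\dots,X_j)$, the function depending only on $j-i$. So stopping times can be used in the usual way. Note that $\|S_j-S_{j-1}\|\le2$, and put $M_n:=\max_{j\le n}\|S_j\|$.

**3.1. Lemma.** *Let $m\ge1$ be an integer and $r>0$. Suppose $\Pr\{\|S_j\|>r\}\le1/24$ for all $j\le m$. Then for $k=1,2,\dots$,*
$$\Pr\{M_{km}>4k(r+1)\}\le3^{-k}.$$

**Proof.** Let $\tau$ be the first $j$ with $\|S_j\|>2r$. If $\tau=j\le m$, then $\|S_m\|>r$ or $\|S_m-S_j\|>r$. By independence,
$$\Pr\{\tau\le m\}\le\Pr\{\|S_m\|>r\}+\sum_{j\le m}\Pr\{\tau=j\}\Pr\{\|S_{m-j}\|>r\}\le\frac1{12}.$$

Cut the path into pieces at the stopping times $t_0:=0$ and
$$t_l:=\min\{j>t_{l-1}:\ \|S_j-S_{t_{l-1}}\|>2r\ \text{ or }\ j=t_{l-1}+m\}.$$
The lengths $t_l-t_{l-1}$ are independent copies of $\min(\tau,m)$. Call a piece *short* if its length is less than $m$. This has probability at most $1/12$.

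During each piece the walk stays within $2r+2$ of the point where that piece began. Hence $M_{t_{2k}}\le4k(r+1)$. So $M_{km}>4k(r+1)$ forces $t_{2k}<km$, and then at least $k$ of the first $2k$ pieces are short. The probability of this is at most $\binom{2k}{k}12^{-k}\le3^{-k}$. ∎

**Proof of Proposition 2.2.** Given integers $n,k\ge1$, take $m:=\lceil n/k\rceil$ and $r:=\varepsilon m^{1/2}+2N$. The hypothesis of Lemma 3.1 holds for $N\le j\le m$ by assumption, and for $j<N$ because $\|S_j\|\le2j<r$. Since $km\ge n$ and $m^{1/2}\le(n/k)^{1/2}+1$, we get, with $K:=4(\varepsilon+2N+1)$,

$$\Pr\{M_n>4\varepsilon(nk)^{1/2}+Kk\}\le3^{-k}.\tag{3.2}$$

For integers $i,w\ge1$, let $G(i,w)$ be the event in (3.2) with $n=2^i$ and $k=\lceil\ln i\rceil+w$. Let $V$ be the least $w$ for which none of $G(1,w),G(2,w),\dots$ occurs. Then
$$\Pr\{V>w\}\le3^{-w}\sum_{i\ge1}i^{-\ln3}.$$
Since $3>e$, the series converges and $Ee^V<\infty$. Put $W:=V+2$.

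Given $n$, choose $i$ with $2^{i-1}\le n<2^i$. Then $2^i\le2n$. Also $\lceil\ln i\rceil\le LLn+2$: this is clear for $n\le2$, and for $n\ge3$ we have $i\le1+\log_2n\le e\ln n$. As $\|S_n\|\le M_{2^i}$ and $G(i,V)$ does not occur,
$$\|S_n\|\le4\varepsilon\big(2n(LLn+W)\big)^{1/2}+K(LLn+W).$$
This gives both assertions. ∎

**Proof of Theorem 2.1.** We begin with the log log law. For each integer $j\ge24$, apply (A) with $\varepsilon=1/j$ to obtain $\delta(j)$, which we may decrease so that $\delta(j)\le j^{-2}$. Choose a finite $\mathcal Q_j\subset\mathcal C$ such that each $C\in\mathcal C$ is at $d_P$-distance less than $\delta(j)$ from a member of $\mathcal Q_j$. By Proposition 2.2, almost surely

$$\limsup_n\|I(n,\cdot)\|_{\delta(j)}\le5/j\qquad\text{for all } j\ge24.\tag{3.3}$$

Adjoin independent fair signs $s_1,s_2,\dots$, independent of the $X_i$, by taking a product space. By Fubini's theorem this does not affect an almost sure assertion about the $X_i$. We work in $L^2$ of the law of $(X_1,s_1)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_2$. Define
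$$f_C(x,s):=1_C(x)-P(C),\qquad\xi(x,s):=s.$$
Then $|f_C|_2\le1$, $|f_C-f_D|_2\le d_P(C,D)^{1/2}$, and $\xi$ is a unit vector orthogonal to every $f_C$.

Let $H_1$ be the closed span of the $f_C$, $C\in\mathcal C$, and let $H:=H_1\oplus\mathbb R\xi$. For $h\in H$ put $\hat h(C):=\langle h,f_C\rangle$. If $f\in L^2(P)$ has mean $0$, then $\int_Cf\,dP=\langle f,f_C\rangle$, and this is unchanged by projecting $f$ on $H_1$. So $B_{\mathcal C}$ is the image of the unit ball of $H_1$ under $h\mapsto\hat h$. Adding a multiple of $\xi$ does not change $\hat h$, so

$$B_{\mathcal C}=\{\hat h:\ h\in H,\ |h|_2\le1\}=\{\hat h:\ h\in H,\ |h|_2=1\}.\tag{3.4}$$

Let $F$ be the rational span of $\xi$ and the $f_C$ with $C\in\bigcup_j\mathcal Q_j$. It is a countable set of bounded functions with mean $0$, and it is dense in $H$. For $v\in F$ write $J_n(v):=a_n^{-1}\sum_{i\le n}v(X_i,s_i)$. By (B), almost surely

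$$\limsup_nJ_n(v)=|v|_2\qquad\text{for all } v\in F.\tag{3.5}$$

Fix an outcome for which (3.3) and (3.5) hold, and consider any subsequence of the integers. By (3.5) for $\pm v$ and a diagonal argument, there is a further subsequence along which $J_n(v)$ converges for every $v\in F$. The limit is rational-linear in $v$ and bounded by $|v|_2$. It therefore equals $\langle h,v\rangle$ for some $h\in H$ with $|h|_2\le1$. For each $j\ge24$,
$$\|I(n,\cdot)-\hat h\|_{\mathcal C}\le\max_{C\in\mathcal Q_j}|J_n(f_C)-\langle h,f_C\rangle|+\|I(n,\cdot)\|_{\delta(j)}+\delta(j)^{1/2}.$$
Along the further subsequence, the right side has upper limit at most $6/j$. Thus $I(n,\cdot)\to\hat h$ uniformly on $\mathcal C$ along it. This proves relative compactness, and shows that all limit points lie in $B_{\mathcal C}$.

Conversely, take $v\in F$ with $|v|_2>0$. By (3.5) we can start the preceding argument from a subsequence on which $J_n(v)\to|v|_2$. Then $\langle h,v\rangle=|v|_2$ and $|h|_2\le1$, which forces $h=v/|v|_2$. Such vectors are dense in the unit sphere of $H$. The map $h\mapsto\hat h$ is continuous for $\|\cdot\|_{\mathcal C}$, and the set of limit points is closed. By (3.4), that set contains $B_{\mathcal C}$. Hence $\mathcal C$ is a Strassen log log class.

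It remains to treat $T(\mathcal C)$. Let $q$ be the number of elements of $\mathcal Q_{48}$. We have
$$\|S_n\|_{\mathcal C}\le\|S_n\|_{\delta(48)}+\max_{C\in\mathcal Q_{48}}|S_n(C)|.$$
For large $n$, the first term exceeds $n^{1/2}$ with probability at most $1/48$. By Chebyshev's inequality, the second exceeds $(12qn)^{1/2}$ with probability at most $1/48$. So Proposition 2.2 applies to $\|\cdot\|_{\mathcal C}$ with $\varepsilon:=1+(12q)^{1/2}$. Let $K$ and $W$ be as given there.

Write $y:=LLn+W$. If $y\le n$, then $Ky\le K(ny)^{1/2}$. If $y>n$, then $\|S_n\|_{\mathcal C}\le n\le(ny)^{1/2}$. In either case $\|S_n\|_{\mathcal C}^2\le K_1ny$ with $K_1:=(6\varepsilon+K)^2$. Thus, almost surely,
$$\|I(n,\cdot)\|_{\mathcal C}^2\le K_1(1+W/LLn)\qquad\text{for all } n.$$

Fix $\beta>0$. Whenever $LLn\ge\beta K_1$, this gives $\beta\|I(n,\cdot)\|_{\mathcal C}^2\le\beta K_1+W$. For the finitely many other $n$ we use $\|I(n,\cdot)\|_{\mathcal C}\le n/a_n$. Hence $\beta T(\mathcal C)^2\le c+W$ a.s. for a constant $c$, and
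$$E\exp(\beta T(\mathcal C)^2)\le e^c\,Ee^W<\infty.\qquad∎$$
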